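# Nuclear Norm Regularized Least Squares with a Kronecker Hessian: A Rank Bound of Order $r\log^2\kappa$ Suffices, and Is Sharp for $r\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast solvers for nuclear norm regularized least squares (NNLS) restrict the unknown matrix to rank at most $d$. This paper determines how large $d$ must be when the Hessian of the loss is a Kronecker product or a Kronecker sum with condition number $\kappa$. This class contains multivariate regression and graph regularized denoising of a fully observed matrix. Suppose that the convex solution has rank at most $r$ and that $d\ge r(6+\frac12\log^2(4\kappa))$. We prove that every second-order critical point of the factorized problem is a global minimizer. Earlier bounds in terms of $\kappa$ grow polynomially. Under the same assumptions, singular value thresholding restricted to rank $d$ converges from every start. With one additional $d\times d$ solve per step, it contracts the objective gap by $1-1/(2\kappa)$. For every $r\ge2$, the order $r\log^2\kappa$ is necessary in the worst case, already for regression. For $r=1$ and a Kronecker product, every $d\ge1$ suffices. The upper bounds rest on a Lyapunov inequality that holds at every point of the Grassmannian manifold.

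## 1 Introduction

Nuclear norm penalties are a standard tool in multivariate regression, multi-task learning and recommendation. We study the problem

$$\min_{X\in\mathbb R^{m\times n}} f(X):=g(X)+\mu\|X\|_*,\qquad g(X)=\tfrac12\langle X,\mathcal HX\rangle-\langle C,X\rangle, \tag{1}$$

where $\mu>0$ and $\mathcal H$ is a positive definite operator with condition number at most $\kappa$. We write $X^*$ for the solution and $r\ge1$ for an upper bound on its rank.

Proximal solvers [12, 18] need all singular values above a threshold at every iteration, and there can be many more than $r$ of them. Liu, Shang, Cheng and Cheng [10] therefore fix a rank bound $d$, write $X=UM$ with $U^TU=I_d$, and optimize the column space on a Grassmannian manifold. Their guarantee is that accumulation points are critical, and their experiments show little sensitivity to $d$. This leaves open how large $d$ must be for a rank-bounded method to solve (1).

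A rank-deficient local minimizer of the factorized problem is global [3], so $d>\min(m,n)$ always suffices. Smaller deterministic bounds depend on conditioning. For semidefinite factorizations with $d\ge r$, Zhang [21] shows that $d>\frac14(\kappa-1)^2r$ suffices. Conditions of this type for the nuclear norm are given in [14, 16]. Hard thresholding methods have guarantees at rank $O(\kappa^2r)$ [7], or $O(\kappa r)$ with adaptive regularization [2]. All these bounds are uninformative for a strongly correlated design. Logarithmic overestimation is known to suffice for certain random measurements [13].

For regression with $\mu=0$, Baldi and Hornik [4] showed that conditioning creates no spurious local minima. With $\mu>0$ the problem is that of training a two-layer linear network with weight decay. Its landscape is understood in commuting cases such as autoencoders [9].

We settle the order of the required rank bound, for arbitrary $C$ and $\mu>0$, when $\mathcal HX=AXB$ or $\mathcal HX=AX+XB$. The condition is

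$$d\ \ge\ r\Big(6+\tfrac12\log^2(4\kappa)\Big). \tag{2}$$

- Under (2), every second-order critical point of the factorized problem yields $X^*$. The statement is stable when $X^*$ is only close to rank $r$ (Theorem 5).
- If $r=1$ and $\mathcal HX=AXB$, every second-order critical point yields $X^*$ for all $d\ge1$ and all $\kappa$ (Theorem 7).
- Under (2), solving the linearized subproblems of [10] to a fixed relative accuracy gives global convergence. Solving them exactly and adding a $d\times d$ correction gives the rate $1-1/(2\kappa)$ (Theorem 9).
- For every $r\ge2$, there are regression problems with spurious local minima at each $d\ge r$ up to a constant multiple of $r\log^2\kappa$ (Theorem 11).

The main tool comes from the theory of Lyapunov equations, whose solutions have rapidly decaying eigenvalues when the right-hand side has low rank [5, 17]. We observe that the inner solution $M$ satisfies a one-sided inequality of that kind for *every* subspace $U$. The Kronecker structure is essential to the argument, and general patterns of missing entries are not covered.

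## 2 Background

Logarithms are natural. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, with $\sigma_i=0$ beyond the rank. We write $\mathrm{Sym}(N)=(N+N^T)/2$. After dividing $f$ by a constant, we assume that the spectrum of $\mathcal H$ lies in $[1,\kappa]$.

For a given $X$, set $G=-\nabla g(X)$, $G^*=-\nabla g(X^*)$ and $E=X-X^*$. Then

$$\mathcal HE=G^*-G,\qquad \|G^*\|_2\le\mu, \tag{3}$$

and $G^*v=\mu u$, $G^{*T}u=\mu v$ for each singular pair $(u,v)$ of $X^*$ with a positive singular value.

### 2.1 Kronecker Losses

**Definition 1.** ***Kronecker loss:*** *The loss $g$ is of product type if $\mathcal HX=AXB$ with $A,B\succ0$. It is of sum type if $\mathcal HX=AX+XB$ with $A,B$ symmetric. In either case it is a Kronecker loss. It is one-sided if $\mathcal HX=XB$.*

The multivariate regression loss $\frac12\|XD-Y\|_F^2$ [20] is one-sided, with $B=DD^T$. A one-sided loss is of both types. **Throughout Section 3, $g$ is a Kronecker loss.**

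### 2.2 Rank-Bounded Formulations

Let $\mathcal R_d$ be the set of matrices of rank at most $d$, and let $\mathcal G_{m,d}$ be the Grassmannian manifold of $d$-dimensional subspaces of $\mathbb R^m$. Besides minimizing $f$ on $\mathcal R_d$, we consider

$$h(L,R)=g(LR^T)+\tfrac\mu2\big(\|L\|_F^2+\|R\|_F^2\big),\qquad L\in\mathbb R^{m\times d},\ R\in\mathbb R^{n\times d}, \tag{4}$$

$$\psi(\mathcal U)=\min_{M\in\mathbb R^{d\times n}}f(UM)=f(UM_U),\qquad \mathcal U\in\mathcal G_{m,d}, \tag{5}$$

where $U$ is an orthonormal basis of $\mathcal U$. A *second-order critical point* of $h$ has zero gradient and a positive semidefinite Hessian. Two facts relate these formulations.

- **(F1)** If $X$ is a local minimizer of $f$ on $\mathcal R_d$, then any factorization $X=LR^T$ with $L^TL=R^TR$ is a local minimizer of $h$. Indeed, $h(L,R)\ge f(LR^T)$, with equality for such factorizations.
- **(F2)** A matrix $X$ of rank exactly $d$ with column space $\mathcal U$ is a local minimizer on $\mathcal R_d$ if and only if $X=UM_U$ and $\mathcal U$ is a local minimizer of $\psi$. Indeed, the inner problem is strongly convex, so $M_U$ is its only local minimizer and is continuous in $U$. Also, the column space is continuous on $\mathcal R_d$ near $X$.

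**Definition 2.** ***Core-optimal matrix:*** *A matrix with compact SVD $X=USV^T$ is core-optimal if it minimizes $f$ among all matrices $UKV^T$. Equivalently, $U^TGV=\mu I$.*

The zero matrix is core-optimal. So is the inner solution $UM_U$ of (5), for every subspace $\mathcal U$.

### 2.3 Zolotarev's Bound

We use the following classical result, in the form given in [5, Section 3]. For $a>0$, $\kappa\ge1$ and an integer $j\ge1$, there are $p_1,\dots,p_j>0$ such that

$$\max_{x\in[a,\kappa a]}\ \prod_{l=1}^j\Big(\frac{x-p_l}{x+p_l}\Big)^2\ \le\ Z_j:=4\exp\Big(-\frac{\pi^2j}{\log(4\kappa)}\Big). \tag{6}$$

For $j_0=\lceil\frac14\log^2(4\kappa)\rceil$ we have

$$\sqrt\kappa\,Z_{j_0}\le 2(4\kappa)^{1/2-\pi^2/4}\le\frac1{5\kappa},\qquad\text{and (2) implies } d\ge4r+2j_0r. \tag{7}$$

## 3 Grassmannian Optimization with a Small Rank Bound

### 3.1 Singular Values of the Inner Solution

The first lemma applies the alternating direction identity used in [17] to an inequality.

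**Lemma 1.** *Let $I\preceq P\preceq\alpha I$ and $I\preceq Q\preceq\beta I$ with $\alpha\beta\le\kappa$, and put $\Lambda(S)=PSQ+QSP$. Suppose that $S$ is symmetric and $\Lambda(S)$ has at most $\rho$ positive eigenvalues. Then, for all $i,j\ge1$ with $i+j\rho$ at most the order of $S$,*

$$\lambda_{i+j\rho}(S)\le\sqrt\kappa\,Z_j\max\{\lambda_i(S),0\}.$$

*Proof.* By symmetry we may assume $\beta\le\alpha$, so that $\beta\le\sqrt\kappa$. Put $\tilde S=Q^{1/2}SQ^{1/2}$ and $H=Q^{-1/2}PQ^{-1/2}$. The spectrum of $H$ lies in $[1/\beta,\kappa/\beta]$, and

$$N:=H\tilde S+\tilde SH=Q^{-1/2}\Lambda(S)Q^{-1/2}$$

has at most $\rho$ positive eigenvalues. For $p>0$,

$$(H+pI)\tilde S(H+pI)-(H-pI)\tilde S(H-pI)=2pN.$$

With $c_p(x)=(x-p)/(x+p)$, this reads

$$\tilde S=c_p(H)\,\tilde S\,c_p(H)+2p\,(H+pI)^{-1}N(H+pI)^{-1}.$$

Substitute this identity into itself with the shifts $p_1,\dots,p_j$ from (6), and let $\phi=\prod_lc_{p_l}$. We obtain

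$$S=\Phi S\Phi^T+N',\qquad \Phi=Q^{-1/2}\phi(H)Q^{1/2},$$

where $N'$ is a sum of $j$ matrices of the form $KNK^T$. Hence $\lambda_{j\rho+1}(N')\le0$. Also $\|\Phi\|_2^2\le\beta Z_j$. Weyl's inequality now gives

$$\lambda_{i+j\rho}(S)\le\lambda_i(\Phi S\Phi^T)\le\|\Phi\|_2^2\max\{\lambda_i(S),0\}.\qquad\square$$

**Lemma 2.** *Let $X=USV^T\ne0$ be core-optimal. There are $P,Q$ as in Lemma 1 such that*

$$\Lambda(S)\preceq2\,\mathrm{Sym}\big(U^T(\mathcal HX^*)V\big). \tag{8}$$

*Proof.* By (3) and Definition 2, $U^T(\mathcal HE)V=U^TG^*V-\mu I$. The symmetric part of this matrix is negative semidefinite because $\|G^*\|_2\le\mu$. It remains to write $2\,\mathrm{Sym}(U^T(\mathcal HX)V)$ as $\Lambda(S)$.

For a product, replace $(A,B)$ by $(cA,B/c)$ so that $\lambda_{\min}(A)=1$. Then $B\succeq I$ and $\lambda_{\max}(A)\lambda_{\max}(B)\le\kappa$. Take $P=U^TAU$ and $Q=V^TBV$.

For a sum, take $P=U^TAU+V^TBV$ and $Q=I$. The spectrum of $P$ lies between $\lambda_{\min}(A)+\lambda_{\min}(B)\ge1$ and $\lambda_{\max}(A)+\lambda_{\max}(B)\le\kappa$. □

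**Theorem 3.** *Suppose that $\operatorname{rank}X^*\le r$. Every core-optimal $X$, and in particular every inner solution $UM_U$, satisfies*

$$\sigma_{i+2jr}(X)\le\sqrt\kappa\,Z_j\,\sigma_i(X)\qquad(i,j\ge1). \tag{9}$$

*If (2) also holds, then*

$$\sqrt r\,\sigma_{d-r+1}(X)\le\frac{\|X-X^*\|_F}{5\kappa}. \tag{10}$$

*Proof.* The matrix $\mathcal HX^*$ has rank at most $2r$. The quadratic form on the right of (8) therefore vanishes on a subspace of codimension at most $2r$. So $\Lambda(S)$ has at most $2r$ positive eigenvalues, and Lemma 1 gives (9).

By Weyl's inequality, $\sigma_{2r}(X)\le\sigma_r(E)+\sigma_{r+1}(X^*)\le\|E\|_F/\sqrt r$. Taking $i=2r$ and $j=j_0$ in (9) and using (7) gives (10). □

### 3.2 Second-Order Critical Points

The next lemma is a standard consequence of the second-order condition; compare [6, 21].

**Lemma 4.** *Let $(L,R)$ be a critical point of $h$, and let $X=LR^T$ have compact SVD $USV^T$. Then $h(L,R)=f(X)$ and*

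$$G=\mu UV^T+G_\perp,\qquad U^TG_\perp=0,\quad G_\perp V=0. \tag{11}$$

*In particular, $X$ is core-optimal. If $(L,R)$ is second-order critical, then $\|G_\perp\|_2\le\mu+\kappa\sigma_d(X)$, and every $Y$ of rank at most $r$ satisfies*

$$\langle G,Y\rangle-\mu\|Y\|_*\le\kappa\sqrt r\,\sigma_d(X)\,\|X-Y\|_F. \tag{12}$$

*Proof.* The first-order conditions are $GR=\mu L$ and $G^TL=\mu R$. They give $\mu L^TL=L^TGR=\mu R^TR$. Hence $L=US^{1/2}O^T$ and $R=VS^{1/2}O^T$ for some $O$ with orthonormal columns. This yields $h(L,R)=f(X)$, $GV=\mu U$ and $G^TU=\mu V$, and hence (11).

If $G_\perp\neq0$, let $(a,b)$ be a leading singular pair of $G_\perp$. Let $w$ be a unit eigenvector of $L^TL$ for its smallest eigenvalue, which is $\sigma_d(X)$. The second derivative of $h$ in the direction $(aw^T,bw^T)$ is

$$\langle\Delta,\mathcal H\Delta\rangle-2\|G_\perp\|_2+2\mu,\qquad \Delta=a(Rw)^T+(Lw)b^T.$$

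Since $\|\Delta\|_F^2=2\sigma_d(X)$, the bound on $\|G_\perp\|_2$ follows.

Let $G_1$ be obtained by soft-thresholding the singular values of $G_\perp$ at level $\mu$. Then $\|G-G_1\|_2\le\mu$ and $\|G_1\|_2\le\kappa\sigma_d(X)$. The matrix $Y_\perp=(I-UU^T)Y(I-VV^T)$ has rank at most $r$, and $\|Y_\perp\|_F\le\|X-Y\|_F$. Therefore

$$\langle G,Y\rangle-\mu\|Y\|_*\le\langle G_1,Y\rangle=\langle G_1,Y_\perp\rangle\le\kappa\sigma_d(X)\sqrt r\,\|X-Y\|_F.\qquad\square$$

In the next theorem only, $X^*$ may have any rank.

**Theorem 5.** *Let $g$ be a Kronecker loss, let $r\ge1$ and $d$ satisfy (2), and let $X_r^*$ be a rank-$r$ truncated SVD of $X^*$. Every second-order critical point $(L,R)$ of $h$ satisfies*

$$\|LR^T-X^*\|_F\le4\kappa^2\,\|X^*-X_r^*\|_F.$$

*In particular, if $\operatorname{rank}X^*\le r$, then $LR^T=X^*$ and $(L,R)$ is a global minimizer.*

*Proof.* Put $X=LR^T$, $e=\|X-X_r^*\|_F$ and $\varepsilon=\|X^*-X_r^*\|_F$. We have $\langle G,X\rangle=\mu\|X\|_*$ and $\langle G^*,X_r^*\rangle=\mu\|X_r^*\|_*$. By (3),

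$$\langle X-X_r^*,\mathcal HE\rangle=\big(\langle G^*,X\rangle-\mu\|X\|_*\big)+\big(\langle G,X_r^*\rangle-\mu\|X_r^*\|_*\big). \tag{13}$$

The left side is at least $e^2-\kappa\varepsilon e$. The first bracket is nonpositive, and (12) bounds the second. Thus

$$e\le\kappa\varepsilon+\kappa\sqrt r\,\sigma_d(X). \tag{14}$$

We claim that

$$\sqrt r\,\sigma_d(X)\le\frac{e+\kappa\varepsilon}{5\kappa}+\kappa\varepsilon. \tag{15}$$

This is trivial unless $X$ has rank $d$, so let $X=USV^T$ with $S$ of order $d$, and take $\Lambda$ from Lemma 2. For symmetric $K$ we have $\langle K,\Lambda(K)\rangle=2\operatorname{tr}(KPKQ)\ge2\|K\|_F^2$. Hence there is a symmetric $S_0$ with

$$\Lambda(S_0)=2\,\mathrm{Sym}\big(U^T\mathcal H(X^*-X_r^*)V\big),\qquad\|S_0\|_F\le\kappa\varepsilon.$$

In particular $\lambda_r(\pm S_0)\le\kappa\varepsilon/\sqrt r$. By (8), $\Lambda(S-S_0)\preceq2\,\mathrm{Sym}(U^T(\mathcal HX_r^*)V)$, so $\Lambda(S-S_0)$ has at most $2r$ positive eigenvalues. Weyl's inequality gives

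$$\lambda_d(S)\le\lambda_{d-r+1}(S-S_0)+\frac{\kappa\varepsilon}{\sqrt r},\qquad \lambda_{3r-1}(S-S_0)\le\lambda_{2r}(S)+\frac{\kappa\varepsilon}{\sqrt r}\le\frac{e+\kappa\varepsilon}{\sqrt r}.$$

By (7), $d-r+1\ge3r-1+2j_0r$. Lemma 1 applied to $S-S_0$ now proves (15).

Combining (14) and (15) gives $\frac45e\le\frac{11}5\kappa^2\varepsilon$. Hence $\|X-X^*\|_F\le e+\varepsilon\le4\kappa^2\varepsilon$. □

**Corollary 6.** *Let $g$ be a Kronecker loss with $\operatorname{rank}X^*\le r$, and assume (2).*

*(I) The only local minimizer of $f$ on $\mathcal R_d$ is $X^*$.*

*(II) If $\mathcal U$ is a local minimizer of $\psi$, then $X=UM_U$ has rank less than $d$. Either $X=X^*$, or $\psi$ is strictly smaller at every subspace that contains the column space of $X$ and a leading left singular vector of $G$.*

*Proof.* Part (I) follows from (F1) and Theorem 5. If $X$ in (II) had rank $d$, then (F2) and (I) would give $X=X^*$, although $d>r$. Inner optimality gives $\langle G,X\rangle=\mu\|X\|_*$. So $X=X^*$ if $\|G\|_2\le\mu$. Otherwise, for a leading singular pair $(a,b)$ of $G$ and small $t>0$,

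$$f(X+tab^T)\le f(X)-t(\|G\|_2-\mu)+\kappa t^2/2<f(X).\qquad\square$$

The second alternative in (II) cannot be removed, because $\psi$ is constant on the open set where $\|U^TC\|_2<\mu$.

**Remark (singular designs).** Let $g(X)=\frac12\|D_1XD_2-Y\|_F^2$ with $D_1,D_2$ possibly rank deficient. The columns of $G$ lie in the range of $D_1^T$, and its rows lie in the range of $D_2$. By the first-order conditions, so do the columns and rows of $LR^T$ at every critical point. Projecting $X$ onto these spaces preserves $g$ and does not increase $\|X\|_*$. Theorem 5 therefore holds with $\kappa$ equal to the ratio of the extreme *nonzero* eigenvalues of $\mathcal H$. This covers regression with fewer samples than features.

### 3.3 Solutions of Rank One

**Theorem 7.** *Let $g$ be of product type with $\operatorname{rank}X^*\le1$. For every $d\ge1$ and every $\kappa$, each critical point of $h$ has $LR^T\in\{0,X^*\}$, and each second-order critical point has $LR^T=X^*$.*

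*Proof.* Suppose that $X=LR^T=USV^T$ has rank $k\ge1$ and that $E\ne0$. It suffices to show

$$(I-UU^T)X^*(I-VV^T)=0. \tag{16}$$

Indeed, (11) and (16) give $\langle G,X^*\rangle\le\mu\|X^*\|_*$. Then (13), with $X_r^*=X^*$, gives $\langle E,\mathcal HE\rangle\le0$, a contradiction.

We may assume $X^*=ab^T$ with $\|a\|=\|b\|>0$. Put $L_0=US^{1/2}$, $R_0=VS^{1/2}$, and

$$\hat L=[L_0,a],\qquad\hat R=[R_0,b],\qquad J=\mathrm{diag}(I_k,-1),$$

so that $E=\hat LJ\hat R^T$. Consider $K=\hat L^T(\mathcal HE)\hat R=\hat L^T(G^*-G)\hat R$. Its blocks satisfy

$$K_{12}=\mu(L_0^Ta-R_0^Tb)=-K_{21}^T,\qquad \mathrm{Sym}(K_{11})=\mathrm{Sym}(L_0^TG^*R_0)-\mu S\preceq0.$$

Since $\operatorname{tr}K_{11}-K_{22}=\langle E,\mathcal HE\rangle>0$, we have $K_{22}<0$. Hence $\mathrm{Sym}(K)\preceq0$.

We finish with an inertia argument in the style of [15]. The nonzero eigenvalues of $N=JK=(J\hat L^T)(AEB\hat R)$ are those of $AEBE^T$. They are positive, and there are $\operatorname{rank}E$ of them. Let $\mathcal S$ be the corresponding invariant subspace of $N$. For $x\in\mathcal S$, the curve $x(t)=e^{-tN}x$ tends to zero, and

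$$\frac{d}{dt}\,x(t)^TJx(t)=-2x(t)^TKx(t)\ge0.$$

So $x^TJx\le0$ on $\mathcal S$, which forces $\operatorname{rank}E=\dim\mathcal S\le1$.

Write $X=ab^T+yz^T\neq0$. If $z$ is parallel to $b$, then $b$ lies in the row space of $X$. Otherwise $a$ lies in the column space of $X$. Either case gives (16).

Finally, if a second-order critical point has $X=0$, Lemma 4 gives $\|G\|_2\le\mu$, so $X^*=0$. □

### 3.4 Linearized Iteration

As in [10], we linearize the loss at the current point:

$$\ell_X(Y)=g(X)+\langle\nabla g(X),Y-X\rangle+\tfrac\kappa2\|Y-X\|_F^2+\mu\|Y\|_*.$$

Then $\ell_X\ge f$ and $\ell_X(X)=f(X)$. For $X\in\mathcal R_d$, let

$$D(X)=f(X)-\min_{Y\in\mathcal R_d}\ell_X(Y)\ge0.$$

This minimization is the Grassmannian subproblem of [10]. By von Neumann's trace inequality, it is solved by keeping the $d$ leading singular triples of $X+G/\kappa$ and soft-thresholding them at $\mu/\kappa$.

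**Algorithm 1** Rank-restricted thresholding with core correction

> **Input:** the rank bound $d$, an accuracy $\theta\in(0,1]$, and a core-optimal $X_0\in\mathcal R_d$, such as $X_0=0$.
>
> For $t=0,1,2,\dots$
>
> 1. Find $Y_t\in\mathcal R_d$ with $\ell_{X_t}(Y_t)\le f(X_t)-\theta D(X_t)$.
> 2. Let $U,V$ be orthonormal bases of the column and row spaces of $Y_t$. Let $X_{t+1}$ minimize $f$ among the matrices $UKV^T$.

### 3.5 Convergence Analysis

**Lemma 8.** *Assume $\operatorname{rank}X^*\le r$ and (2). Every core-optimal $X\in\mathcal R_d$ satisfies*

$$D(X)\ge\frac{f(X)-f(X^*)}{2\kappa}.$$

*Proof.* Split the SVD as $X=\bar X+N$, where $N$ collects the singular triples of index greater than $d-r$. There are at most $r$ of them, so (10) gives $\|N\|_F\le\|E\|_F/(5\kappa)$. Core-optimality gives $\langle G,N\rangle=\mu\|N\|_*$.

Dropping $N$ makes room for a step toward $X^*$ of the kind used in [1]. Let $s=1/(2\kappa)$ and $Y=(1-s)\bar X+sX^*\in\mathcal R_d$. Then

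$$Y-X=-sE-(1-s)N,\qquad\|Y\|_*\le(1-s)(\|X\|_*-\|N\|_*)+s\|X^*\|_*.$$

The terms containing $\|N\|_*$ cancel in $\ell_X(Y)$, and we obtain

$$\ell_X(Y)-f(X)\le-s\big[\langle\nabla g(X),E\rangle+\mu\|X\|_*-\mu\|X^*\|_*\big]+\frac\kappa2\Big(\frac{7}{10\kappa}\Big)^2\|E\|_F^2.$$

The bracket equals $f(X)-f(X^*)+\frac12\langle E,\mathcal HE\rangle$. The last term is at most $\frac s2\|E\|_F^2\le\frac s2\langle E,\mathcal HE\rangle$. The claim follows. □

**Theorem 9.** *Let $g$ be a Kronecker loss with $\operatorname{rank}X^*\le r$, and assume (2).*

*(I) The iterates of Algorithm 1 satisfy*

$$f(X_t)-f(X^*)\le\Big(1-\frac\theta{2\kappa}\Big)^t\big(f(X_0)-f(X^*)\big).$$

*(II) If Step 2 is replaced by $X_{t+1}=Y_t$, then $X_t\to X^*$ from every $X_0\in\mathcal R_d$.*

*Proof.* In both cases,

$$f(X_{t+1})\le f(Y_t)\le\ell_{X_t}(Y_t)\le f(X_t)-\theta D(X_t).$$

In (I) every iterate is core-optimal, so Lemma 8 applies at each step.

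In (II) the iterates are bounded and $D(X_t)\to0$. Let $X$ be an accumulation point. For each fixed $Y\in\mathcal R_d$, passing to the limit in $f(X_t)-\ell_{X_t}(Y)\le D(X_t)$ gives $f(X)\le\ell_X(Y)$. Thus $X$ minimizes $\ell_X$ on $\mathcal R_d$, and $D(X)=0$. The first-order condition in the core of $X=USV^T$ is $U^TGV=\mu I$, so $X$ is core-optimal. Lemma 8 gives $X=X^*$. □

### 3.6 Complexity Analysis

Each iterate occupies $O(d(m+n))$ numbers. With $\theta=1$, Step 1 needs at most $d$ singular triples, however many singular values exceed the threshold. Step 2 is an NNLS problem of size at most $d\times d$, which we assume is solved exactly.

Reducing the objective gap by a factor $\varepsilon$ takes at most $\lceil2\kappa\theta^{-1}\log(1/\varepsilon)\rceil$ iterations. For $\theta=1$, this is twice the standard bound for proximal gradient descent without a rank restriction. We do not claim that the single conjugate gradient step of [10] meets the requirement of Step 1.

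## 4 Worst-Case Instances

We now show that the factor $\log^2\kappa$ is needed. We first construct a local minimizer among positive semidefinite matrices, for the energy used by Riemannian Lyapunov solvers [19]. We then transfer it to (1).

### 4.1 A Block with a Solution of Rank Two

Split $\mathbb R^{k+2}$ into its first $k$ coordinates, called the *bulk* and marked by the subscript $b$, and its last two.

**Lemma 10.** *For every $k\ge1$ there are a diagonal $H$ with $\lambda_{\min}(H)=1$ and $\lambda_{\max}(H)\le e^{20\sqrt k}$, positive semidefinite matrices $T\ne T^*$ of ranks $k$ and $2$, and vectors $p,q\in\mathbb R^{k+2}$ with $\|q\|^2=5$, such that*

$$H(T-T^*)+(T-T^*)H=pp^T-qq^T,\qquad Tp=Tq=0,\qquad T_{bb}\succeq6H_{bb}^{-1}.$$

*Proof.* Put

$$a=\pi/\sqrt k,\qquad\gamma^2=6e^{\pi\sqrt k},\qquad t=k\gamma^2,\qquad h_i=100\,t^2e^{a(i-1)}\quad(1\le i\le k),$$

$$H=\mathrm{diag}(h_1,\dots,h_k,1,9),\qquad p=(\gamma,\dots,\gamma,0,1)^T,\qquad q=(0,\dots,0,1,2)^T.$$

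Then $h_k\le3600k^2e^{3\pi\sqrt k}\le e^{20\sqrt k}$. Define $W$ by $W_{ij}=(p_ip_j-q_iq_j)/(H_{ii}+H_{jj})$, so that $HW+WH=pp^T-qq^T$.

*The bulk block.* The matrix $H_{bb}^{1/2}W_{bb}H_{bb}^{1/2}$ has entries $\frac{\gamma^2}2\operatorname{sech}(a(i-j)/2)$. Recall that $\operatorname{sech}(x/2)=\int_{\mathbb R}e^{\mathrm ix\xi}\operatorname{sech}(\pi\xi)\,d\xi$. For $v\in\mathbb R^k$, restricting the integral to $|\xi|\le\pi/a$ and using Parseval's identity gives

$$v^TH_{bb}^{1/2}W_{bb}H_{bb}^{1/2}v=\frac{\gamma^2}2\int_{\mathbb R}\Big|\sum_jv_je^{\mathrm iaj\xi}\Big|^2\operatorname{sech}(\pi\xi)\,d\xi\ \ge\ \gamma^2\,\frac\pi a\,e^{-\pi^2/a}\|v\|^2\ \ge\ 6\|v\|^2.$$

Hence $W_{bb}\succeq6H_{bb}^{-1}$.

*A negative plane.* Let $K=[p,q]$ and $\Gamma=K^TWK$. The last $2\times2$ block of $W$ is $-\begin{pmatrix}1/2&1/5\\1/5&1/6\end{pmatrix}$, and direct multiplication gives

$$\Gamma=-\frac1{30}\begin{pmatrix}5&16\\16&59\end{pmatrix}+\begin{pmatrix}x+y&y\\y&0\end{pmatrix},\qquad x=\sum_{i,j\le k}\frac{\gamma^4}{h_i+h_j},\quad y=\sum_{i\le k}\frac{2\gamma^2}{h_i+9}.$$

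The first term has determinant $39/900$ and trace $-64/30$, so both of its eigenvalues are below $-1/50$. Since $t\ge8$, the second term has norm at most

$$x+2y\le(t^2/2+4t)/h_1\le1/100.$$

Thus $\Gamma\prec0$.

*The two matrices.* Set

$$T^*=-WK\Gamma^{-1}K^TW,\qquad T=W+T^*.$$

Then $T^*\succeq0$, and it has rank two because $K^TT^*K=-\Gamma$. Also $TK=0$ and $T_{bb}\succeq W_{bb}\succeq6H_{bb}^{-1}$. The space $\mathbb R^{k+2}$ is the direct sum of the bulk and $\mathrm{span}(p,q)$. Hence $T$ is positive semidefinite of rank $k$. Finally, $T-T^*=W\neq0$. □

### 4.2 Spurious Local Minima

**Theorem 11.** *Let $r\ge2$, $\mu>0$, $\kappa\ge1$ and*

$$r\le d\le\Big\lfloor\frac r2\Big\rfloor\Big\lfloor\frac{\log^2\kappa}{400}\Big\rfloor.$$

*There is a one-sided loss with condition number at most $\kappa$ and $m=n=d+2\lfloor r/2\rfloor$ such that $\operatorname{rank}X^*\le r$ and $f$ has a local minimizer $X\ne X^*$ of rank $d$ on $\mathcal R_d$. Consequently, $h$ and $\psi$ have local minimizers that are not global.*

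*Proof.* Let $s=\lfloor r/2\rfloor$, and write $d=k_1+\dots+k_s$ with $1\le k_c\le\log^2\kappa/400$. Let $H,T,T^*$ be the direct sums of the blocks given by Lemma 10 for these sizes. Extend the vectors $p_c,q_c$ of each block by zeros. The bulk now has dimension $d$, and the spectrum of $H$ lies in $[1,\kappa]$.

For a penalty parameter $\nu>0$ to be chosen, take $\mathcal HX=XH$ and $C=T^*H+\nu I$. Up to an additive constant, the objective is

$$f(X)=f_0(X)+\nu\big(\|X\|_*-\operatorname{tr}X\big),\qquad f_0(X)=\tfrac12\|(X-T^*)H^{1/2}\|_F^2.$$

The quantity $\|X\|_*-\operatorname{tr}X$ is nonnegative, and it vanishes exactly on symmetric positive semidefinite matrices. Hence $X^*=T^*$, which has rank $2s\le r$.

*Step 1: $T$ is a strict local minimizer of $f_0$ among positive semidefinite matrices in $\mathcal R_d$.* Let $T'=T+\Delta$ be such a matrix, close enough to $T$ that $T'_{bb}\succeq\frac{11}2H_{bb}^{-1}$. Since $Tp_c=Tq_c=0$,

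$$2\big(f_0(T')-f_0(T)\big)=\operatorname{tr}(\Delta H\Delta)+\sum_c\big(p_c^TT'p_c-q_c^TT'q_c\big). \tag{17}$$

The $d\times d$ block $T'_{bb}$ is invertible and $\operatorname{rank}T'\le d$, so its Schur complement vanishes. With $y_c=(T'q_c)_b=(\Delta q_c)_b$, this gives

$$q_c^TT'q_c=y_c^T(T'_{bb})^{-1}y_c\le\tfrac2{11}\,y_c^TH_{bb}y_c\le\tfrac2{11}\,q_c^T\Delta H\Delta q_c.$$

The vectors $q_c$ are orthogonal with squared norm $5$, so these terms sum to at most $\frac{10}{11}\operatorname{tr}(\Delta H\Delta)$. As $p_c^TT'p_c\ge0$, the right side of (17) is at least $\frac1{11}\|\Delta\|_F^2$.

*Step 2: transfer to $\mathcal R_d$.* Choose $0<\eta<\min\{\sigma_d(T),\|T-T^*\|_F\}$ so that Step 1 applies whenever $\|\Delta\|_F\le\eta$. Let

$$\Sigma=\{X\in\mathcal R_d:\|X-T\|_F=\eta\}.$$

The set $\{X\in\Sigma:f_0(X)\le f_0(T)\}$ is compact and, by Step 1, contains no positive semidefinite matrix. So $\|X\|_*-\operatorname{tr}X$ is bounded below on it by a positive constant. For large $\nu$ we therefore have $f>f(T)$ on all of $\Sigma$.

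A minimizer of $f$ on the compact set $\{X\in\mathcal R_d:\|X-T\|_F\le\eta\}$ then lies off $\Sigma$, so it is a local minimizer on $\mathcal R_d$. By the choice of $\eta$, it has rank $d$ and differs from $X^*$.

Multiplying $C$ by $\mu/\nu$ and using the penalty parameter $\mu$ rescales all local minimizers by $\mu/\nu$. The last assertion follows from (F1), (F2) and the uniqueness of $X^*\in\mathcal R_d$. □

For $r\ge2$, Theorems 5 and 11, together with the trivial requirement $d\ge r$, determine the worst-case rank bound for Kronecker losses:

$$d=\Theta\big(r\log^2(2\kappa)\big),$$

with absolute constants.

The same order is necessary in Theorem 9. At the local minimizer of Theorem 11, Lemma 4 shows that the singular vectors of $X$ are $d$ leading singular vectors of $X+G/\kappa$. Hence $D(X)=0$, and Algorithm 1 may remain at $X$ forever.

## 5 Graph Regularization Extensions

Consider the graph regularized model of [10], with a fully observed matrix $Z$ and the item graph only:

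$$\min_{\mathcal U\in\mathcal G_{m,d}}\ \min_{M}\ \tfrac12\|UM-Z\|_F^2+\mu\|M\|_*+\tfrac{\lambda_2}2\operatorname{tr}(ML_MM^T). \tag{18}$$

Here $L_M$ is a weighted graph Laplacian and $\lambda_2\ge0$. A recent variable projection method for graph regularized completion is given in [11].

In terms of $X=UM$, the loss in (18) is one-sided, with $B=I+\lambda_2L_M$. Adding a user graph through $\frac{\lambda_1}2\operatorname{tr}(X^TL_UX)$ with $\lambda_1\ge0$, as in [8], gives a loss of sum type.

**Corollary 12.** *For these fully observed models, Theorems 3, 5 and 9 and Corollary 6 hold with*

$$\kappa=1+\lambda_1\lambda_{\max}(L_U)+\lambda_2\lambda_{\max}(L_M).$$

*The instances of Theorem 11 can be taken of the form (18).*

*Proof.* The first statement follows from Definition 1. For the second, the nuclear norm and the rank are invariant under $X\mapsto XO$ for orthogonal $O$. It therefore suffices to find a Laplacian $L_M$ with the spectrum of $H-I$, and then to take $\lambda_2=1$ and $Z=C(I+L_M)^{-1}$ in the rotated coordinates.

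Write this spectrum as $0$ together with $\omega_2\ge\dots\ge\omega_n\ge0$, and put $\omega_{n+1}=0$. Let $L_j$ be the Laplacian of the clique on the first $j$ vertices, and set

$$L_M=\sum_{j=2}^n\frac{\omega_j-\omega_{j+1}}{j}\,L_j.$$

For $i\ge2$, the vector $e_1+\dots+e_{i-1}-(i-1)e_i$ is an eigenvector of $L_j$. Its eigenvalue is $j$ if $j\ge i$ and $0$ otherwise. Its eigenvalue for $L_M$ is therefore $\omega_i$, and the constant vector has eigenvalue $0$. □

The penalty $\operatorname{tr}(U^TL_UU)$ that [10] places on the orthonormal factor is not a convex function of $X$, and Corollary 12 does not cover it.

## 6 Conclusions

For NNLS with a Kronecker Hessian and a solution of rank at most $r$, a rank bound of order $r\log^2(2\kappa)$ removes all spurious second-order critical points of the factorized problem. It also lets a rank-restricted iteration converge globally at the proximal gradient rate, up to a factor of two. For $r\ge2$ this order cannot be lowered in the worst case. Thus weight decay can create spurious local minima in a two-layer linear network even when the width exceeds the rank of the optimum, but a polylogarithmic factor of extra width removes them. The leading constant remains open, as does the case $r=1$ for losses of sum type.

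## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In *NIPS*, 2017.

[2] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*, 2022.

[3] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[4] P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

[5] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38(4):1227–1248, 2017.

[6] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30(4):2927–2955, 2020.

[7] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

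[8] V. Kalofolias, X. Bresson, M. Bronstein, and P. Vandergheynst. Matrix completion on graphs. arXiv:1408.1717, 2014.

[9] D. Kunin, J. Bloom, A. Goeva, and C. Seed. Loss landscapes of regularized linear autoencoders. In *ICML*, 2019.

[10] Y. Liu, F. Shang, H. Cheng, and J. Cheng. Nuclear norm regularized least squares optimization on Grassmannian manifolds. In *UAI*, 2014.

[11] B. Loucheur, P.-A. Absil, and M. Journée. Graph-regularized low-rank matrix completion by variable projection. arXiv:2607.09546, 2026.

[12] R. Mazumder, T. Hastie, and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.*, 11:2287–2322, 2010.

[13] A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.

[14] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

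[15] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4:72–84, 1962.

[16] W. Ouyang, T. K. Pong, and M.-C. Yue. Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv preprint, 2025.

[17] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: The symmetric case. *Systems Control Lett.*, 40(2):139–144, 2000.

[18] K.-C. Toh and S. Yun. An accelerated proximal gradient algorithm for nuclear norm regularized least squares problems. *Pacific J. Optim.*, 6:615–640, 2010.

[19] B. Vandereycken and S. Vandewalle. A Riemannian optimization approach for computing low-rank solutions of Lyapunov equations. *SIAM J. Matrix Anal. Appl.*, 31(5):2553–2579, 2010.

[20] M. Yuan, A. Ekici, Z. Lu, and R. Monteiro. Dimension reduction and coefficient estimation in multivariate linear regression. *J. R. Stat. Soc. Ser. B*, 69(3):329–346, 2007.

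[21] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
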